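# A short proof of the probabilistic backward error bound for neural networks in floating-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beuzeville, Buttari, Gratton and Mary showed that the backward error of a feed-forward neural network is, with high probability, governed by the square roots of the layer widths. They assume that rounding errors are mean independent and of mean zero, and they treat to first order the errors of the activation functions, whose condition numbers must not vanish. We give a short, self-contained proof of their theorem in the same setting. The proof runs the classical worst-case induction in an $L^q$ norm, on the error shifted by a constant. It needs no martingale inequality and no estimate of the logarithm of a product of rounding errors. It yields a slightly smaller constant, and a failure probability that counts neurons rather than weights. We also recover the deterministic and mixed bounds, and we remove the first order approximation when the lower bound on the conditioning of the activation extends to a small interval.

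*Keywords:* floating-point arithmetic; artificial neural networks; backward error; probabilistic error analysis; moment inequalities.

## 1. Introduction

Neural networks are commonly evaluated with a large unit roundoff $u$, on layers of large width $n$. Worst-case error bounds, which are of order $nu$, then say little. Higham and Mary [8] showed that the basic kernels of linear algebra admit bounds of order $\sqrt{n}\,u$ when rounding errors are independent and of mean zero. Connolly et al. [3] weakened independence to mean independence, a property that stochastic rounding guarantees.

Beuzeville et al. [1] carried this analysis over to feed-forward networks of widths $n_0,\dots,n_p$. Their main result [1, Theorem 4] assumes mean independent errors of mean zero and treats the activation errors to first order. It states that the computed output is the exact output of a network with perturbed weights. For a neuron with $n$ inputs, whose activation has relative accuracy $\ell u$ and condition number $\kappa>0$, the relative perturbations are at most about $\lambda\sqrt{n+\ell^2/\kappa^2}\,u$. The probability of failure is at most $2e^{-\lambda^2/2}\sum_i n_in_{i-1}$.

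Their proof follows the pattern of [3, 8]. It attaches a product of factors $1+\delta$ to each weight, builds a martingale from the errors in that product, and applies the Azuma–Hoeffding inequality. It then compares the martingale with the logarithm of the product, through separate series estimates for the arithmetic and activation errors, and ends with a union bound over the weights.

Other approaches to probabilistic error analysis lead to different bounds. Ipsen and Zhou [11] and de Oliveira Castro et al. [4] apply the Azuma–Hoeffding inequality to the forward error, the latter by induction on the computation. This avoids the union bound, but their constants grow exponentially with $nu$. Hallman and Ipsen [6] control the higher order terms of a summation by means of a further union bound. El Arar et al. [5] and Beuzeville et al. [2] use second and fourth moments, which alone give only polynomial tails.

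The purpose of this work is to prove the theorem by a single induction. Let $\widehat v$ be a computed sum, $v$ its exact value, and $T$ the sum of the absolute values of its terms. We follow the quantity
$$
\max_{|b|\le T}\|\widehat v-v+b\|_q ,
$$
where $q$ is an even integer. It is subadditive, and a centred rounding error of size at most $h$ multiplies it by at most $e^{qh^2/2}$. The shift $b=v$ controls the number being rounded, which closes the induction. The shifts $b=\pm T$ give the two tails by Markov's inequality. The activation is just one more rounding.

Several ingredients are borrowed. The closest method is that of Huang et al. [10], who propagate $L^q$ norms through products of random matrices. Our Lemma 2 is an elementary case of the smoothness inequality that they use [10, Proposition 4.3], for which see also Rio [13], and its convexity step is Hoeffding's [9]. Lemma 1 is the construction of Oettli and Prager [12]. Both lemmas are proved below. Our contribution is the shifted quantity above, which we have not seen used in rounding error analysis.

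Section 2 fixes the models of arithmetic, and section 3 reduces the problem to one scalar inequality per neuron. Section 4 presents the worst-case argument in the form that we then imitate. Section 5, which does not depend on it, proves the main theorem and two variants. Section 6 concludes.

## 2. Background on rounding error analysis

Absolute values and inequalities are understood entry by entry. For a random variable $X$ we write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

### 2.1. Models of arithmetic

**Model 1** (Bounded rounding errors). *Each addition, multiplication and activation returns its exact result multiplied by $1+\delta$. For additions and multiplications, $|\delta|\le u$, where $0<u<1$. For the activations of layer $i$, $|\delta|\le \ell_i u$.*

**Model 2** (Mean independent rounding errors). *The errors $\delta_1,\delta_2,\dots$ of the computation, listed in the order in which they occur, are random variables such that*
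$$
\mathbb E(\delta_k\mid\delta_1,\dots,\delta_{k-1})=0. \tag{2.1}
$$

Model 1 gathers Models 1 and 3 of [1]. Adding Model 2 gives Model 4 of [1], applied to the evaluation of the network.

### 2.2. Error constants

For real $\nu>0$ and $\lambda>0$, the bounds of [1] are expressed with
$$
\gamma_\nu=\frac{\nu u}{1-\nu u}\quad(\nu u<1),\qquad 
\widetilde\gamma_\nu(\lambda)=\exp\left(\frac{\lambda\sqrt\nu\,u+\nu u^2}{1-u}\right)-1 .
$$
Our proof produces the constant
$$
\overline\gamma_\nu(\lambda)=\exp\left(\lambda\sqrt\nu\,u+\nu u^2\right)-1\le\widetilde\gamma_\nu(\lambda). \tag{2.2}
$$

## 3. Backward error for artificial neural networks

### 3.1. Neural network expression

Fix an input $x\in\mathbb R^{n_0}$, weight matrices $A_i\in\mathbb R^{n_i\times n_{i-1}}$, and activations $\phi_i$ acting entrywise. The network is
$$
y_0=x,\qquad y_i=\phi_i(A_iy_{i-1}),\quad i=1,\dots,p.
$$
The layers are evaluated one after another, and their computed outputs are $\widehat y_1,\dots,\widehat y_p$. We put $\widehat y_0=x$ and $\widehat y=\widehat y_p$.

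When discussing one neuron of layer $i$, we write $a^T$ for its row of $A_i$ and
$$
z=\widehat y_{i-1},\quad n=n_{i-1},\quad \phi=\phi_i,\quad \ell=\ell_i,\quad c=a^Tz .
$$
The neuron computes an approximation $\widehat c$ of $c$, summing in any order fixed in advance, and returns $\phi(\widehat c)(1+\delta_\phi)$. On its way to $\widehat c$, each term $a_kz_k$ undergoes at most $n$ roundings: one multiplication and at most $n-1$ additions.

We view each operation as an exact operation followed by a rounding. Every intermediate result $\widehat v$, before or after rounding, is formed from the terms with indices in some set $I$. We associate with it
$$
v=\sum_{k\in I}a_kz_k,\qquad T=\sum_{k\in I}|a_kz_k|,\qquad\text{so that }|v|\le T. \tag{3.1}
$$

### 3.2. Activation function

Let $K_\phi(t)=t\phi'(t)/\phi(t)$, so that $\kappa_\phi=|K_\phi|$ is the condition number of $\phi$. To first order, a relative error $\delta_\phi$ in the value of $\phi$ amounts to a relative error $\delta_\phi/K_\phi$ in its argument. The theorems of [1] use this relation as an equality [1, section 4.1], and we record that convention as a model.

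**Model 3** (First order activation error). *The output of each neuron is*
$$
\phi\big(\widehat c\,(1+\eta)\big),\qquad \eta=\delta_\phi/K,
$$
*where $K$ is a function of $(z,\widehat c)$, and $|K|\ge\zeta$ for some $\zeta>0$ that is a function of $z$.*

Two choices occur in [1], and Model 3 covers both. Equation (4.2) and the theorem statements of [1] take $K=K_\phi(c)$ and $\zeta=\kappa_\phi(c)$. Lemmas 4 and 5 of [1] take $K=K_\phi(\widehat c)$ and a constant lower bound $\zeta$. We write $\zeta_i$ for the vector of the values of $\zeta$ in layer $i$. Section 5.4 shows how to dispense with Model 3.

### 3.3. Backward error expression

We seek perturbations $\Delta A_i$ such that
$$
\widehat y=\phi_p\big((A_p+\Delta A_p)\,\phi_{p-1}(\cdots\phi_1((A_1+\Delta A_1)x)\cdots)\big). \tag{3.2}
$$
Bounds on $\Delta A_i$ that involve the vector $\zeta_i$ are read row by row.

**Lemma 1** (Reduction to one neuron). *Suppose that the output of each neuron equals $\phi(w)$, where*
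$$
|w-c|\le g\,|a|^T|z|,
$$
*and $w$ and $g\ge0$ depend on the neuron. Then (3.2) holds with $|\Delta a|\le g|a|$ in each row.*

*Proof.* Write $w-c=\theta|a|^T|z|$ with $|\theta|\le g$, and set $\Delta a_k=\theta|a_k|\operatorname{sign}(z_k)$. Then $(a+\Delta a)^Tz=w$. Hence $\widehat y_i=\phi_i((A_i+\Delta A_i)\widehat y_{i-1})$ for every $i$, which gives (3.2). □

## 4. Deterministic rounding error analysis for artificial neural networks

The following result is [1, Theorem 2]. Its proof is the classical one [7, Chapter 3], rewritten with a shift $b$.

**Theorem 1** (Deterministic error bound). *Assume Models 1 and 3, and that $(n+\ell/\zeta)u<1$ for every neuron. Then (3.2) holds with*
$$
|\Delta A_i|\le\gamma_{n_{i-1}+\ell_i/\zeta_i}|A_i|,\qquad i=1,\dots,p.
$$

*Proof.* With the notation (3.1), we track a number $\rho$ such that
$$
|\widehat v-v+b|\le\rho T\quad\text{for all } b\in[-T,T].
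$$
An exact product has $\rho=1$. An exact sum inherits the larger $\rho$ of its operands, by splitting $b$ between them. The choice $b=v$ gives $|\widehat v|\le\rho T$, so a rounding with $|\delta|\le h$ multiplies $\rho$ by at most $1+h$.

Put $\nu=n+\ell/\zeta$. For $w=\widehat c(1+\eta)$ we can thus take
$$
\rho=(1+u)^n(1+\ell u/\zeta)\le e^{\nu u}\le1+\gamma_\nu .
$$
The choices $b=\pm T$ give $|w-c|\le\gamma_\nu|a|^T|z|$, and Lemma 1 applies. □

## 5. Probabilistic rounding error analysis for artificial neural networks

We now replace the absolute value by the norm $\|\cdot\|_q$. Only the cost of one rounding changes, from $1+h$ to $e^{qh^2/2}$.

### 5.1. One rounding error

**Lemma 2.** *Let $q\ge2$ be an even integer and let $h,N\ge0$ be constants. If $\|X\|_q\le N$, $\|Y\|_q\le N$, $|\delta|\le h$ and $\mathbb E(\delta\mid X,Y)=0$, then*
$$
\|X+\delta Y\|_q\le e^{qh^2/2}N .
$$

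*Proof.* We may assume $h>0$. By convexity,
$$
(X+\delta Y)^q\le\frac{h+\delta}{2h}(X+hY)^q+\frac{h-\delta}{2h}(X-hY)^q .
$$
Both fractions have mean $1/2$ given $(X,Y)$. When we take expectations and expand, the odd powers of $hY$ therefore cancel:
$$
\mathbb E(X+\delta Y)^q\le\sum_{j=0}^{q/2}\binom q{2j}h^{2j}\,\mathbb E\big(X^{q-2j}Y^{2j}\big).
$$
Each expectation on the right is at most $N^q$ by Hölder's inequality, and $\binom q{2j}\le q^{2j}/(2^jj!)$. The sum is thus at most $N^qe^{q^2h^2/2}$. □

### 5.2. Entire neuron

**Lemma 3.** *Fix $a,z\in\mathbb R^n$, $r\ge0$ and $\lambda>0$. Suppose that each rounding $\widehat v\mapsto\widehat v(1+\delta)$ in the computation of $\widehat c$ satisfies $|\delta|\le u$ and $\mathbb E(\delta\mid\widehat v)=0$. Let $w=\widehat c(1+\eta)$, where $|\eta|\le ru$ and $\mathbb E(\eta\mid\widehat c)=0$. Then, with probability at least $1-2e^{-\lambda^2/2}$,*
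$$
|w-c|\le\overline\gamma_{n+r^2}(\lambda)\,|a|^T|z| .
$$

*Proof.* Let $q\ge2$ be an even integer. With the notation (3.1), we track through the computation a number $s\ge0$ such that
$$
\|\widehat v-v+b\|_q\le e^{qs^2/2}\,T\quad\text{for all constants } b\in[-T,T]. \tag{5.1}
$$

- *Exact product.* Here $\widehat v=v$, so (5.1) holds with $s=0$.
- *Exact sum $\widehat v_1+\widehat v_2$.* Any $b$ with $|b|\le T_1+T_2$ splits as $b_1+b_2$ with $|b_j|\le T_j$. The triangle inequality gives (5.1) with $s=\max(s_1,s_2)$.
- *Rounding $\widehat v(1+\delta)$ with $|\delta|\le h$.* Inequality (5.1) bounds both $X=\widehat v-v+b$ and, on taking the shift $v$, $Y=\widehat v$. Since $\widehat v(1+\delta)-v+b=X+\delta Y$, Lemma 2 gives (5.1) with $s^2+h^2$ in place of $s^2$.

Each term meets at most $n$ roundings with $h=u$, and then the factor $1+\eta$, which is a rounding with $h=ru$. Hence $w$ satisfies (5.1) with $v=c$, $T=|a|^T|z|$ and $s=\sqrt{n+r^2}\,u$.

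If $T=0$, then $w=c=0$. Otherwise let $R=e^{\lambda s+s^2}=1+\overline\gamma_{n+r^2}(\lambda)$. If $|w-c|>(R-1)T$, then one of the two numbers $|w-c\pm T|$ exceeds $RT$. By Markov's inequality and (5.1), this has probability at most
$$
2\left(\frac{e^{qs^2/2}}{R}\right)^{q}=2\exp\left(-\frac{\lambda^2}2+\frac{(qs-\lambda)^2}2-qs^2\right).
$$
Take for $q$ the smallest even integer with $qs\ge\lambda$. Then $q\ge2$ and $(qs-\lambda)^2/2\le2s^2\le qs^2$, so the probability is at most $2e^{-\lambda^2/2}$. □

### 5.3. Multi-layer neural network

**Theorem 2** (Probabilistic error bound). *Assume Models 1, 2 and 3, and let $\lambda>0$. With probability at least*
$$
1-2e^{-\lambda^2/2}\sum_{i=1}^pn_i, \tag{5.2}
$$
*the computed output satisfies (3.2) with*
$$
|\Delta A_i|\le\overline\gamma_{n_{i-1}+\ell_i^2/\zeta_i^2}(\lambda)\,|A_i|,\qquad i=1,\dots,p. \tag{5.3}
$$

*Proof.* Consider one neuron and condition on its input $z$, which fixes $\zeta$. When an error $\delta$ is committed on $\widehat v$, both $z$ and $\widehat v$ are functions of earlier errors, so (2.1) gives $\mathbb E(\delta\mid z,\widehat v)=0$. Likewise $\mathbb E(\delta_\phi\mid z,\widehat c)=0$. Since $K$ is a function of $(z,\widehat c)$, we obtain $\mathbb E(\eta\mid z,\widehat c)=0$, and $|\eta|\le\ell u/\zeta$.

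Lemma 3 therefore applies with $r=\ell/\zeta$. Its bound fails with probability at most $2e^{-\lambda^2/2}$ given $z$, and hence also unconditionally. We sum over the $\sum_in_i$ neurons and apply Lemma 1. □

Theorem 2 contains [1, Theorem 4]. Indeed, take $\zeta_i=\kappa_{\phi_i}(A_i\widehat y_{i-1})$. By (2.2), and since $n_i\le n_in_{i-1}$, we obtain
$$
|\Delta A_i|\le\widetilde\gamma_{n_{i-1}+\ell_i^2/\kappa_{\phi_i}(A_i\widehat y_{i-1})^2}(\lambda)\,|A_i|,\qquad i=1,\dots,p,
$$
with probability at least $1-2e^{-\lambda^2/2}\sum_in_in_{i-1}$, which is the statement of that theorem. We have not needed the condition $\ell u<\zeta$ used in the proof of [1, Lemma 5].

The same lemma gives the mixed bound [1, Theorem 3], with the same two improvements.

**Theorem 3** (Mixed error bound). *Assume Models 1 and 3, and assume (2.1) only when $\delta_k$ is the error of an addition or a multiplication. Let $\lambda>0$ and $g_i=\overline\gamma_{n_{i-1}}(\lambda)$. With probability at least (5.2), the computed output satisfies (3.2) with*
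$$
|\Delta A_i|\le\Big(g_i+\frac{\ell_iu}{\zeta_i}(1+g_i)\Big)|A_i|,\qquad i=1,\dots,p.
$$

*Proof.* Condition on $z$ as before, and apply Lemma 3 with $r=0$, that is, to $\widehat c$ itself. With probability at least (5.2), every neuron satisfies $|\widehat c-c|\le g_i|a|^T|z|$, and so $|\widehat c|\le(1+g_i)|a|^T|z|$. The factor $1+\eta$ of Model 3 adds at most $(\ell u/\zeta)|\widehat c|$ to the error, and Lemma 1 applies. □

### 5.4. Activation function without linearization

Model 3 cannot be replaced by the sole assumption $\kappa_\phi>0$. Consider a single neuron with $n=1$, $x=1$, $\phi=\tanh$ and $\ell=1$, whose weight satisfies $(1+u)\tanh a>1$. Let the product be exact and let $\delta_\phi=\pm u$ with equal probabilities. Models 1 and 2 hold, yet with probability $1/2$ the output exceeds $1$, and no perturbed weight produces it.

It is enough, however, to extend the hypothesis $\kappa_\phi(\widehat c)\ge\zeta$ to a small interval. That hypothesis is the case $t=0$ of (5.4) below.

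**Theorem 4** (Probabilistic error bound without linearization). *Assume Models 1 and 2, and let $\lambda>0$. Suppose that each neuron has a number $\zeta>0$, which is a function of $z$, such that whenever $\ell\phi(\widehat c)\ne0$, the derivative below exists and*
$$
\left|\frac{\widehat c\,\phi'(\widehat c(1+t))}{\phi(\widehat c)}\right|\ge\zeta\quad\text{for all }|t|\le\frac{\ell u}{\zeta}. \tag{5.4}
$$
*Then (3.2) and (5.3) hold exactly, with probability at least (5.2).*

*Proof.* Consider one neuron, and suppose first that $\ell\phi(\widehat c)\ne0$. Let $f(t)=\phi(\widehat c(1+t))/\phi(\widehat c)$. On the interval in (5.4) we have $|f'|\ge\zeta$, so $f'$ has a constant sign $\sigma$ by Darboux's theorem. Put $t_*=\sigma\delta_\phi/\zeta$. The mean value theorem gives $f(t_*)=1+\theta\delta_\phi$ with $\theta\ge1$, so $1+\delta_\phi$ lies between $f(0)$ and $f(t_*)$. By continuity, the output $\phi(\widehat c)(1+\delta_\phi)$ equals $\phi(w)$ for some $w$ between $\widehat c$ and $\widehat c(1+t_*)$. If $\ell\phi(\widehat c)=0$, the same holds with $\sigma=t_*=0$.

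Now condition on $z$. Let $J$ be the closed interval with centre $c$ and radius $\overline\gamma_{n+\ell^2/\zeta^2}(\lambda)|a|^T|z|$. Define $\eta=t_*$ if $\widehat c\in J$, and $\eta=0$ otherwise. Then $\eta$ is $\delta_\phi$ times a function of $\widehat c$ bounded by $1/\zeta$. As in the proof of Theorem 2, Lemma 3 shows that $\widehat c(1+\eta)\in J$ with probability at least $1-2e^{-\lambda^2/2}$.

On this event $\widehat c\in J$, since otherwise $\widehat c(1+\eta)=\widehat c\notin J$. Thus $J$ contains both $\widehat c$ and $\widehat c(1+t_*)$, and hence $w$. We sum the failure probabilities over the neurons and apply Lemma 1. □

### 5.5. Summary and discussion

Table 1 compares the two proofs of the main theorem.

TABLE 1 *The two proofs of the probabilistic bound, with $\nu=n+\ell^2/\zeta^2$.*

| | Theorem 4 of [1] | Theorem 2 |
|---|---|---|
| Quantity bounded | one product per weight | one error per neuron |
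| Tail estimate | martingale and Azuma–Hoeffding | Lemma 2 and Markov |
| Passage from sums to products | two-sided logarithmic estimates | not needed |
| Activation error | separate estimates, with $\ell u<\zeta$ | one more rounding |
| Constant | $\widetilde\gamma_\nu(\lambda)$ | $\overline\gamma_\nu(\lambda)$ |
| Failure probability | $2e^{-\lambda^2/2}\sum_i n_in_{i-1}$ | $2e^{-\lambda^2/2}\sum_i n_i$ |

The shift is what preserves the exponent $\lambda^2/2$. Bounding the moments of the unshifted error, as in the concentration bound of [10, Theorem 5.1], loses a constant factor in this exponent. With the shift, the powers $(1\pm(w-c)/T)^q$ play the part of the exponentials in Hoeffding's argument. Unlike exponentials, they are homogeneous in $(w-c,T)$, which suits relative errors.

The product estimate [1, Lemma 5] also follows from the argument, by applying the proof of Lemma 3 to the single number $1$ rounded $n+1$ times. Consequently, if mean independence (given the input of the layer) is assumed only along the product attached to each weight, a union bound over the weights still gives the bound and the probability of [1].

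## 6. Conclusion

Under the assumptions of [1], the deterministic, mixed and probabilistic backward error bounds all come from one induction on the shifted error. Measured in absolute value, a rounding of size $h$ costs a factor $1+h$. Measured in $L^q$, a centred rounding costs $e^{qh^2/2}$, so the squares of the error bounds add up and $n$ is replaced by $\sqrt n$. Since additions are handled by the triangle inequality, the failure probability of a neuron does not depend on its number of inputs. Under condition (5.4), the probabilistic bound holds with no first order approximation.
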